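# COUNTING SPURIOUS SOLUTIONS IN QUASI-LIKELIHOOD CLUSTERING OF LONGITUDINAL BINARY DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pairwise-fusion clustering of longitudinal binary data uses the integral of a logistic generalized estimating equation (GEE) as a loss function. We ask whether this loss has a minimum, and how many roots the equation has, when the working correlation is fixed and nondiagonal. For a scalar individual effect and independent, continuous, symmetrically distributed covariates, the objective for $N$ subjects is unbounded below with probability at least $1-2^{-N}$, whatever the responses. Suppose further that the working correlation is exchangeable, there are no common covariates, and the modulus of the covariate has a positive continuous density on a compact interval excluding zero. Then one subject with $n$ visits has asymptotically $(2/\pi)\log n$ roots for independent logistic responses, and $(1/\pi)\log n$ roots under a latent-factor model with exchangeable correlation. We also find the sharp radius within which the consistent root is unique. For $p\ge2$ covariates with density bounded above and below on a ball, we prove polynomial lower bounds. The order is $n^{p-1}$ for one subject in the exchangeable case without an intercept. It is $N^{2(p-1)/(p+3)}$ for the ordinary GEE of $N$ subjects with a fixed number of visits, under every nondiagonal working correlation and any within-subject dependence.

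*Key words and phrases:* Generalized estimating equations, Kac polynomial, multiple roots, pairwise fusion, subgroup identification, working correlation.

## 1. Introduction

A working correlation is usually regarded as a harmless device. In the GEE of Liang and Zeger (1986), a good choice improves efficiency and a poor choice still leaves a consistent root. This is a statement about a neighborhood of the true parameter. Clustering asks for more, because it compares parameter values that lie far apart.

Zhu, Tang and Qu (2021) make such comparisons explicit. They give each subject its own logistic coefficient, treat that subject's GEE as the derivative of a loss, and add a concave fusion penalty of the kind studied by Ma and Huang (2017). They prove that some local minimizer recovers the subgroups. They also suggest using several starting values to find the global minimizer, and argue in their Remark 1 that it is close to the truth. Their penalty is bounded, so it cannot correct the loss at large coefficients. It is therefore natural to ask what this loss looks like on the whole parameter space. Does it have a minimum, and how many solutions can a search encounter?

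Existing GEE theory does not answer these questions. Xie and Yang (2003) and Wang (2011) construct a consistent root locally, and the uniqueness theory reviewed by Jacod and Sørensen (2018) concerns compact parameter sets. A quasi-score need not be a gradient (Li and McCullagh (1994)) and may have several roots. Hanfelt and Liang (1995), Heyde and Morton (1998) and Small, Wang and Yang (2000) discuss how to choose among them. Other known failures come from estimating the correlation (Crowder (1995)) or from separation of the data (Albert and Anderson (1984); Touloumis (2026)). The closest counting result we know is that of Reeds (1985): the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$, and so stays bounded. We know of no earlier result on the growth of the number of roots of a GEE.

We show that the number of roots diverges in correctly specified models with bounded covariates and a fixed number of coefficients. There are three findings. First, under a simple condition on the design, the clustering objective is unbounded below for every response vector. Second, for a scalar effect, an exchangeable working correlation and a class of symmetric designs, the roots obey an exact logarithmic law. For independent responses its constant is the one found by Kac (1943) for random polynomials. Third, with two or more covariates spread over a ball, the number of roots grows at least polynomially. This also holds in the classical setting of many small clusters, for every nondiagonal working correlation.

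The logarithmic law uses tools from the theory of random analytic functions. Universality of Kac's constant goes back to Ibragimov and Maslova (1971). Our Gaussian limit, and the passage from it to real zeros, appear for random Dirichlet series in Buraczewski et al. (2022). Aymone, Frómeta and Misturini (2023) use Jensen's inequality on geometric blocks, as we do. Our polynomial bounds plant a local configuration that forces a root, in the spirit of the barrier method of Nazarov and Sodin (2009).

Section 2 sets out the model. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses their scope. All proofs are in the Supplementary Material at the end.

## 2. The Subject-Wise Quasi-Score

Subject $i=1,\dots,N$ has binary responses $y_{ij}$, $j=1,\dots,n$, modeled as having means $h(\eta_{ij})$. Here $h$ is the inverse logit and $\eta_{ij}=x_{ij}^T\beta_i+Z_{ij}^T\alpha$, with an individual effect $\beta_i\in\mathbb R^p$ and a common effect $\alpha$. Put
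$$s_{ij}=2y_{ij}-1,\qquad \sigma(\eta)=[h(\eta)\{1-h(\eta)\}]^{1/2}=\frac1{2\cosh(\eta/2)}.$$
The Pearson residual is $s_{ij}e^{-s_{ij}\eta_{ij}/2}$. Let $R$ be a fixed positive definite working correlation, with $R^{-1}=(r^{jk})$. The quasi-score for $\beta_i$ is
$$g_i(\beta_i)=\sum_{j,k=1}^n r^{jk}\,x_{ij}\,\sigma(\eta_{ij})\,s_{ik}e^{-s_{ik}\eta_{ik}/2}.\tag{2.1}$$
The diagonal terms equal $r^{jj}x_{ij}\{y_{ij}-h(\eta_{ij})\}$ and are bounded. An off-diagonal term multiplies the standard deviation at one visit by the residual at another, and can grow exponentially.

For $p=1$ and fixed $\alpha$, let $l_i(\beta)=-\int_0^\beta g_i$. Up to a constant, the objective of Zhu, Tang and Qu (2021) is then
$$Q(\beta_1,\dots,\beta_N)=\sum_i l_i(\beta_i)+\sum_{i<i'}P_\tau(|\beta_i-\beta_{i'}|,\lambda).\tag{2.2}$$
The minimax concave penalty $P_\tau$ is bounded, and is constant beyond $\tau\lambda$. For $p\ge2$ a loss need not exist, so we study the roots of (2.1) directly.

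Now consider one subject without common covariates, and drop the index $i$. If $R$ is exchangeable with parameter $\rho\in(0,1)$, then
$$(1-\rho)g(\beta)=G(\beta)-c_nA(\beta)B(\beta),\qquad c_n=\frac{\rho}{1+(n-1)\rho}\in\Big[\frac\rho n,\frac1n\Big],\tag{2.3}$$
where
$$G=\sum_jx_j\{y_j-h(x_j^T\beta)\},\qquad A=\sum_jx_j\sigma(x_j^T\beta),\qquad B=\sum_js_je^{-s_jx_j^T\beta/2}.$$
The function $G$ is the ordinary logistic score, which has at most one root for a full-rank design. The extra roots come from the product $AB$.

## 3. Theory

### 3.1. Existence of a global minimizer

**Theorem 1.** *Let $p=1$, $n\ge2$, and let $R$ be nondiagonal. Let $\alpha$, the $Z_{ij}$ and the responses be arbitrary.*

*(i) Suppose that, for some subject $i$, the difference $|x_{ik}|-|x_{ij}|$ has a unique maximizer $(j,k)$ among the ordered pairs with $j\neq k$ and $r^{jk}\ne0$. If $r^{jk}x_{ij}x_{ik}<0$, then $\inf Q=-\infty$.*

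*(ii) If the $x_{ij}$ are independent and identically distributed (i.i.d.) with a continuous distribution symmetric about zero, the hypothesis of (i) holds with probability at least $1-2^{-N}$.*

For an exchangeable $R$ with $\rho>0$, the condition says that the covariates of smallest and largest modulus have the same sign. It always holds when a subject's covariates are positive and distinct. The loss falls exponentially fast, so no penalty of polynomial growth would restore a minimum.

### 3.2. The number of roots for a scalar effect

Write $\psi(x)=P(y_j=1\mid x_j=x)$. We use the following conditions.

(C1): The pairs $(x_j,y_j)$ are i.i.d., and $x_j\in\mathbb R$ is symmetric about zero. The density $f$ of $|x_j|$ is continuous and positive on $[a,b]$ and zero elsewhere, where $0<a<b<\infty$. The function $\psi$ is continuous, with values in $(0,1)$.

(C2): Either $\psi(x)+\psi(-x)=1$ for all $x$, in which case we set $\nu=2$, or $\psi(b)+\psi(-b)\ne1$, in which case we set $\nu=1$.

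Independent logistic responses have $\nu=2$. Section 4.2 shows that correlated responses with a shared latent factor have $\nu=1$, conditionally on that factor. Let $\beta^*$ be the unique zero of $\bar G(\beta)=E[x\{\psi(x)-h(x\beta)\}]$.

**Theorem 2.** *Assume (C1)–(C2), no common covariates, and an exchangeable working correlation with fixed $\rho\in(0,1)$. Let $n\to\infty$.*

*(i) In probability,*
$$\frac{\#\{\text{real roots of }g\}}{\log n}\to\frac\nu\pi,\qquad \frac{\#\{\text{strict local minima of }l\}}{\log n}\to\frac{\nu}{2\pi}.$$

*(ii) Fix $\epsilon\in(0,1)$. With probability tending to one, $g$ has exactly one root in*
$$|\beta|\le(1-\epsilon)\frac{\nu\log n}{b-a}.$$
*This root minimizes $l$ on the interval and converges in probability to $\beta^*$. If $1-\epsilon$ is replaced by $1+\epsilon$, the interval contains another root with probability at least $1/2-o(1)$.*

*(iii) For each $\vartheta\in(0,1)$, with probability tending to one, $l$ has a local minimum at which $l\le-\exp(n^\vartheta)$.*

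The constants do not depend on $\rho$, so an arbitrarily small positive working correlation has the full asymptotic effect. At the root in (ii), the loss is only $O_P(n)$. By (iii), ranking all local minima by their loss therefore selects a spurious one. The fusion penalty does not remove these minima.

**Corollary 1.** *Let $N$ be fixed and $\tau\lambda$ bounded. Suppose every subject satisfies the assumptions of Theorem 2, with the same $f$ and with index $\nu_i$. The number of strict local minimizers of $Q$ whose coordinates are pairwise more than $\tau\lambda$ apart is*
$$\{1+o_P(1)\}\prod_{i=1}^N\frac{\nu_i\log n}{2\pi}.$$

Each of these minimizers reports $N$ subgroups of size one, whatever the true grouping.

### 3.3. The number of roots for a vector effect

With several covariates, no symmetry of the design density is needed, and the count is much larger.

(C3): The pairs $(x_j,y_j)$ are i.i.d. The density of $x_j$ is supported on the unit ball of $\mathbb R^p$, where it is bounded above and away from zero. The function $\psi$ is bounded away from zero and one.

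**Theorem 3.** *Let $p\ge2$. Assume (C3), no intercept or common covariates, and an exchangeable working correlation with fixed $\rho\in(0,1)$. There is a $c>0$ such that, with probability tending to one as $n\to\infty$, $g$ has at least $cn^{p-1}$ distinct roots.*

Finally, suppose a subgroup is known and its $N$ subjects are pooled. This gives the oracle equation for that subgroup, which is the ordinary GEE. We allow an intercept, so that $\eta_{ij}=\beta_0+x_{ij}^T\beta$ and
$$g^*(\beta_0,\beta)=\sum_{i=1}^N\sum_{j,k=1}^n r^{jk}\binom1{x_{ij}}\sigma(\eta_{ij})\,s_{ik}e^{-s_{ik}\eta_{ik}/2}.\tag{3.1}$$

(C4): Subjects are i.i.d. The joint density of $X_i=(x_{i1},\dots,x_{in})$ is supported on the product of $n$ unit balls of $\mathbb R^p$, where it is bounded above and away from zero. The probabilities $P(y_{ij}=1\mid X_i)$ are bounded away from zero and one.

The last requirement holds under the marginal logistic model. Dependence among the responses of a subject is unrestricted.

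**Theorem 4.** *Fix $n\ge2$, $p\ge2$ and any nondiagonal $R$, and assume (C4). There is a $c>0$ such that, with probability tending to one as $N\to\infty$, the equation $g^*=0$ has at least*
$$cN^{2(p-1)/(p+3)}$$
*distinct roots. The same holds in the model without an intercept.*

For $p\ge6$, the equation eventually has more roots than there are subjects. Under working independence it has at most one.

## 4. Examples

### 4.1. Example 1: two subgroups

The first simulation design of Zhu, Tang and Qu (2021) has $N=100$, $n=10$, and covariates uniform on $[-1.5,-0.5]\cup[0.5,1.5]$. Take an exchangeable or autoregressive working correlation with any fixed $\rho\neq0$. By Theorem 1, the objective is unbounded below with probability at least $1-2^{-100}$. Thus the global minimizer in their Remark 1 does not exist, and the lower bound assumed in the convergence analysis of their algorithm fails. This does not contradict their Theorem 1, which concerns a local minimizer.

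Now omit the common covariate, take independent responses and an exchangeable working correlation, and let $n$ grow. Each subject has about $(2/\pi)\log n$ roots, and only the consistent one lies in $|\beta|\le(2-\epsilon)\log n$.

### 4.2. Example 2: exchangeably correlated responses

Let the covariates satisfy (C1). Let $W$ be independent of them, with $EW=0$, $EW^2=\rho_0$ and $0<|W|<e^{-b|\beta^0|/2}$. Given $W$, let the pairs be i.i.d. with
$$\psi(x)=h(x\beta^0)+W\sigma(x\beta^0).$$
Given the covariates alone, the responses have means $h(x_j\beta^0)$ and correlation exactly $\rho_0$. Hence the model is correctly specified in both moments when $\rho=\rho_0$.

Here $\psi(b)+\psi(-b)=1+2W\sigma(b\beta^0)\neq1$. Also $\beta^*=\beta^0$, because $E\{x\sigma(x\beta^0)\}=0$. Applying Theorem 2 conditionally on $W$ gives about $(1/\pi)\log n$ roots. The true correlation halves both the number of roots and the radius of uniqueness.

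## 5. Discussion

A working correlation can leave the local theory of a logistic GEE intact while changing its global behavior completely. In the setting of Theorem 2, there is a simple remedy: restrict each coefficient to the interval in part (ii). Each subject's loss is then unimodal with probability tending to one.

Our results have limits. The working correlation is held fixed, and is not re-estimated at each parameter value. The spurious roots we count have large norm. We do not claim that an iteration started at a consistent estimate reaches them, or that published numerical results are affected. Theorems 3 and 4 are lower bounds only, and we have not proved that their exponents are sharp.

## Supplementary Material

The letters $c$ and $C$ denote positive constants that may change from line to line.

### S1. Proof of Theorem 1

Drop the index $i$, and let $D=|x_k|-|x_j|$ for the maximizing pair. The set of admissible pairs is symmetric, so uniqueness forces $D>0$. Put $\beta=\varsigma t$, where $\varsigma=-\operatorname{sgn}(s_kx_k)$, and let $t\to\infty$.

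The $(j,k)$ term of (2.1) is asymptotic to $Cr^{jk}x_js_ke^{Dt/2}$ for some $C>0$. Any other nonzero term $(j',k')$, diagonal or not, is $O(e^{(|x_{k'}|-|x_{j'}|)t/2})=o(e^{Dt/2})$. Hence
$$\frac{d}{dt}l(\varsigma t)=-\varsigma g(\varsigma t)\sim Cr^{jk}x_j\operatorname{sgn}(x_k)e^{Dt/2},$$
which is negative. Since the penalty is bounded, (i) follows.

For (ii), $R^{-1}$ is nondiagonal, so admissible pairs exist. The maximizer is almost surely unique and depends only on the moduli of the covariates. Their signs are independent fair signs, independent of the moduli. Each subject therefore satisfies the condition with probability $1/2$, independently of the others. ∎

### S2. Proof of Theorem 2

Replacing every $y_j$ by $1-y_j$ changes $g(\beta)$ into $-g(-\beta)$, and preserves (C1), (C2) and $\nu$. It thus suffices to analyze positive $\beta$. Write $\beta=2z$, and set
$$z_*=\frac{\nu\log n}{2(b-a)},\qquad d=\sqrt{\log n},\qquad T=\frac{25\log n}{b-a},\qquad L=\log\log n.$$

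Let $U_j=|x_j|-a$ and $V_j=b+s_jx_j$. On $\Re z>0$, define the analytic functions
$$F_1(z)=e^{az}A(2z)=\sum_j\frac{x_je^{-U_jz}}{1+e^{-2|x_j|z}},\qquad F_2(z)=e^{-bz}B(2z)=\sum_js_je^{-V_jz},$$
and $\Delta(z)=c_n^{-1}e^{-(b-a)z}G(2z)$. By (2.3),
$$H(z):=F_1(z)F_2(z)-\Delta(z)=-(1-\rho)c_n^{-1}e^{-(b-a)z}g(2z).\tag{S.1}$$
On $\Re z\ge1/2$, the summands of $F_1$, $F_2$ and $G(2z)$ are uniformly bounded. In particular, $|\Delta(z)|\le Cn^2e^{-(b-a)\Re z}$ there.

For $z_*\le t\le n$, put $m=n/t$ and
$$\hat F_{1,t}(z)=\frac{F_1(tz)}{m^{1/2}},\qquad \hat F_{2,t}(z)=\frac{F_2(tz)}{m^{(3-\nu)/2}},\qquad \hat H_t(z)=\frac{H(tz)}{m^{2-\nu/2}}.$$
Then $\hat H_t=\hat F_{1,t}\hat F_{2,t}-\hat\Delta_t$, where
$$|\hat\Delta_t(z)|\le Ct^2e^{-(b-a)(t\Re z-z_*)}\quad\text{whenever } t\Re z\ge1/2.\tag{S.2}$$

Let $\Gamma_1,\Gamma_2$ be independent centered Gaussian analytic functions on $\Re z>0$, real on the real axis, with $E\Gamma_\ell(z)\Gamma_\ell(z')=1/(z+z')$.

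**Lemma S1.** *For large $n$, the bounds (a) and (b) hold uniformly in $z_*\le t\le n$, for $\ell=1,2$.*

*(a) $E\sup_K|\hat F_{\ell,t}|^2\le C_K$ for each compact $K\subset\{\Re z>0\}$.*

*(b) $P(|\hat F_{\ell,t}(1)|\le u)\le C(u+m^{-1/2})$ for all $u>0$.*

*(c) If $t\ge z_*$ and $n/t\to\infty$, then $(\hat F_{1,t},\hat F_{2,t})$ converges in law, in the topology of locally uniform convergence. The limit is $(a_1\Gamma_1,a_2\Gamma_2)$ if $\nu=2$, and $(a_1\Gamma_1,a_2/z)$ if $\nu=1$, with nonzero constants $a_1,a_2$. For two such sequences with $t'/t\to\infty$, the convergence is joint and the limits are independent.*

*Proof.* The variables $U_j$ and $V_j$ are nonnegative, with bounded densities that have positive limits at $0+$. Indeed, the density of $V_j$ at $v\in[0,b-a]$ is $f(b-v)\{1-\psi(b-v)+\psi(v-b)\}/2$. Hence a summand of $F_\ell(tz)$ has first three absolute moments $O(1/t)$, locally uniformly in $z$. At $z=1$ its second moment is at least $c/t$.

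By symmetry, $EF_1=0$. Also
$$EF_2(z)=\frac n2\int_a^bf(w)\{\psi(w)+\psi(-w)-1\}\{e^{-(b-w)z}+e^{-(b+w)z}\}\,dw.$$
This vanishes if $\nu=2$. If $\nu=1$, it gives $E\hat F_{2,t}(z)\to a_2/z$ with $a_2=f(b)\{\psi(b)+\psi(-b)-1\}/2$, and the variance of $\hat F_{2,t}(z)$ is $O(1/m)$.

These bounds give (a) pointwise, and the mean value property of analytic functions gives the supremum. For the centered sums, (b) follows from the Berry–Esseen theorem. For $F_2$ with $\nu=1$, it follows from Chebyshev's inequality.

For (c), tightness follows from (a) and Montel's theorem. The normalized centered summands are $O(m^{-1/2})$, so Lindeberg's condition holds, and only the covariances remain. We have $E\hat F_{1,t}(z)\hat F_{1,t}(z')\to a^2f(a)/(z+z')$, and similarly for $F_2$ when $\nu=2$. Since $U_j+V_j\ge b-a$, the covariance between the two centered sums at the same scale is $O(te^{-ct})$. For different scales, bound the summand at scale $t$ by a constant. The covariance is then at most $C(tt')^{1/2}/t'\to0$. ∎

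We also use Jensen's inequality in the following form. Let $r_0<r_1<r_2$, and let $\phi$ be analytic on the closed disc with center $r_2$ and radius $r_2-r_0$. Counting multiplicities,
$$\#\{\text{zeros of }\phi\text{ in }[r_1,r_2]\}\le\frac{r_2-r_0}{r_1-r_0}\,\log\frac{\max_{\rm disc}|\phi|}{|\phi(r_2)|}.\tag{S.3}$$

**Step 1: the main range.** Let $t_k=Te^k$, and let $k_n\sim\log n$ be the last index with $t_k\le n/L$. By (S.2), $|\hat\Delta_{t_k}|\le n^{-2}$ on $\mathbb D=\{\Re z>1/5\}$ for large $n$. Hence, along any sequence $1\le k\le k_n$, the function $\hat H_{t_k}$ converges in law on $\mathbb D$ to
$$\mathcal H=a_1a_2\Gamma_1\Gamma_2\quad(\nu=2),\qquad \mathcal H=a_1a_2\Gamma_1/z\quad(\nu=1).$$

Let $\Phi$ be a bounded functional that is almost surely continuous at $\mathcal H$. Lemma S1(c) holds along all sequences, so $E\Phi(\hat H_{t_k})\to E\Phi(\mathcal H)$ uniformly in $k$. For the same reason, the covariance of the terms with indices $k$ and $k'$ tends to zero uniformly over $|k-k'|\ge q_n$, for any $q_n\to\infty$. Take $I_n\subset\{1,\dots,k_n\}$ with $|I_n|\to\infty$, and $q_n=|I_n|^{1/2}$. Chebyshev's inequality gives
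$$\frac1{|I_n|}\sum_{k\in I_n}\Phi(\hat H_{t_k})\to E\Phi(\mathcal H)\quad\text{in probability}.\tag{S.4}$$

The process $(2e^s)^{1/2}\Gamma_1(e^s)$ is stationary, with covariance $1/\cosh(s/2)$ and second spectral moment $1/4$. By Rice's formula it has on average $1/(2\pi)$ zeros per unit length, and by Bulinskaya's lemma they are almost surely simple (Azaïs and Wschebor (2009)). Almost surely, $\Gamma_1$ and $\Gamma_2$ have no common real zero and do not vanish at $1/e$ or $1$. Thus the number of zeros of $\mathcal H$ in $(1/e,1]$ has mean $\nu/(2\pi)$. This count is an almost surely continuous functional on the analytic functions that are real on the real axis. So is the count of simple zeros.

Let $\mathcal N_k$ count the zeros of $H$ in $(t_{k-1},t_k]$ with multiplicity. To apply (S.4) to this unbounded count, let $m_k=n/t_k$ and
$$\mathcal E=\{|\hat F_{\ell,t_k}(1)|\ge m_k^{-1/2}\text{ for }\ell=1,2\text{ and }1\le k\le k_n\}.$$
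By Lemma S1(b), $P(\mathcal E^c)\le C\sum_km_k^{-1/2}\le CL^{-1/2}\to0$. The same bound gives $P(\mathcal E,\ |\hat F_{\ell,t_k}(1)|\le u)\le Cu$ for every $u>0$.

On $\mathcal E$ we have $|\hat H_{t_k}(1)|\ge|\hat F_{1,t_k}(1)\hat F_{2,t_k}(1)|/2$. Apply (S.3) with $(r_0,r_1,r_2)=(1/4,1/e,1)$. On $\mathcal E$ this gives
$$\mathcal N_k\le C+C\sum_{\ell=1}^2\Big\{\log\Big(1+\max_{|z-1|\le3/4}|\hat F_{\ell,t_k}|\Big)+\log^+\frac1{|\hat F_{\ell,t_k}(1)|}\Big\}.$$
Consequently,
$$E(\mathcal N_k^21_{\mathcal E})\le C.\tag{S.5}$$
Apply (S.4) to the count truncated at $M$. By (S.5), the mean truncation error on $\mathcal E$ is at most $C/M$. Letting $M\to\infty$ yields
$$\frac1{\log n}\sum_{k=1}^{k_n}\mathcal N_k\to\frac{\nu}{2\pi}\quad\text{in probability}.\tag{S.6}$$
The same argument gives the same limit for simple zeros.

**Step 2: the central range.** By the law of large numbers, $G/n\to\bar G$ and $A/n\to0$, together with their derivatives, uniformly on compact real intervals. On such intervals $B/n$ and its derivative are bounded. Therefore $(1-\rho)g/n\to\bar G$ in $C^1$ on compact intervals. We have $\bar G'<0$ and $\bar G(-\infty)>0>\bar G(\infty)$.

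Put $K_0=|\beta^*|+2$. With probability tending to one, $g$ has exactly one root in $[-K_0,K_0]$, and this root tends to $\beta^*$. Also $G(\beta)\le G(K_0)\le-cn$ for all $\beta\ge K_0$.

On $\Re z\ge1/2$ we have $E|F_1(z)|^2\le Cn$ and $E|F_2(z)|^2\le Cn^{3-\nu}$. Cover $[1,z_*]$ by $O(\log n)$ unit intervals and use the mean value property. This gives
$$\sup_{[1,z_*]}|F_1F_2|=O_P(n^{2-\nu/2}\log n).$$
Hence, uniformly in $1\le z\le z_*-d$,
$$c_n|A(2z)B(2z)|\le n^{-1}e^{(b-a)z}|F_1(z)F_2(z)|=O_P(ne^{-(b-a)d}\log n)=o_P(n).$$
Thus $g<0$ on $[K_0,2(z_*-d)]$ with probability tending to one. Together with the reflected statement, this proves the first two assertions of (ii).

At $t=(1+\epsilon)z_*$, (S.2) gives $\hat\Delta_t(1)\to0$. So $\hat H_t(1)$ converges in law to $\mathcal H(1)$, which is symmetric and almost surely nonzero. Therefore $P\{g(2t)>0\}\to1/2$, which proves the last assertion of (ii).

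**Step 3: the range $[z_*-d,T]$.** Apply (S.3) to $H$ twice. Each time, we normalize as in $\hat H_{r_2}$, so that the disc is rescaled into a fixed compact subset of $\Re z>0$. By Lemma S1 and (S.2), $|\hat H_{r_2}(1)|^{-1}=O_P(1)$, and $\hat F_{1,r_2}\hat F_{2,r_2}$ is $O_P(1)$ on the disc.

First take $(r_0,r_1,r_2)=(z_*-2d,z_*-d,z_*+d)$. On the disc, $|\hat\Delta_{r_2}|\le Ce^{2(b-a)d}\log^2n$, so there are $O_P(d)$ zeros in $[r_1,r_2]$.

Next take $(r_0,r_1,r_2)=(z_*,z_*+d,T)$. Now $|\hat\Delta_{r_2}|\le CT^2$, so there are $O_P(Td^{-1}\log T)$ zeros. Both counts are $o_P(\log n)$.

**Step 4: the far range.** Let $U_{(1)}<U_{(2)}$ be the two smallest $U_j$. Put $\Sigma(x)=\sum_je^{-(U_j-U_{(1)})x}$, which decreases in $x$. Both $nU_{(1)}$ and $\{n(U_{(2)}-U_{(1)})\}^{-1}$ are $O_P(1)$, and $E\sum_je^{-U_jx}\le Cn/x$. Hence
$$\Sigma\{n/(6L)\}=O_P(L),\qquad \Sigma(nL)-1\le e^{-(L-1)n(U_{(2)}-U_{(1)})}\Sigma(n)=o_P(1).$$
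The same statements hold for the $V_j$.

Let $\tilde H(z)=e^{(U_{(1)}+V_{(1)})z}H(z)$. The contribution of $\Delta$ to $\tilde H$ is uniformly $o_P(1)$ on $\Re z\ge n/(6L)$. Thus, with probability tending to one, $|\tilde H|\le L^3$ on this half-plane, and $|\tilde H(z)|\ge a/4$ for all real $z\ge nL$.

There are therefore no zeros beyond $nL$. By (S.3) with $(r_0,r_1,r_2)=(n/(6L),n/(3L),nL)$, there are $O(L^2\log L)=o(\log n)$ zeros in $[n/(3L),nL]$. This finishes the half-line, since $t_{k_n}\ge n/(3L)$.

**Step 5: conclusion.** Combine Steps 1–4 on both half-lines. The number of roots with multiplicity and the number of simple roots are both $\{\nu/\pi+o_P(1)\}\log n$. The number of distinct roots and the number of sign changes lie between these two. Sign changes alternate in direction, and the strict local minima of $l$ are the changes of $g$ from positive to negative. This proves (i).

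For (iii), note that $P\{\mathcal H(1/2)<0<\mathcal H(1)\}>0$. So for some $\delta\in(0,1/4)$, the open set
$$\mathcal O=\Big\{\phi:\ \max_{[1/2,\,1/2+\delta]}\phi<-\delta,\ \ \phi(1)>0\Big\}$$
contains $\mathcal H$ with positive probability. Choose $\vartheta<\vartheta'<1$. Apply (S.4) with $I_n=\{k\le k_n:t_k\ge n^{\vartheta'}\}$ and a bounded continuous $\Phi\geq0$ that is positive exactly on $\mathcal O$. With probability tending to one, $\hat H_t\in\mathcal O$ for some $t=t_k\ge n^{\vartheta'}$.

By (S.1), we then have $g(2z)\ge c_n\delta e^{(b-a)z}$ for $t/2\le z\le(1/2+\delta)t$, and $g(2t)<0$. For all $z\ge0$, (2.3) gives $|g(2z)|\le Cne^{(b-a)z}$. Integrating,
$$l\{(1+2\delta)t\}\le Cne^{(b-a)t/2}-cn^{-1}e^{(b-a)(1/2+\delta)t}\le-\exp(n^\vartheta).$$
The derivative of $l$ is negative at $(1+2\delta)t$ and positive at $2t$. Its minimum between these points is the required local minimum. ∎

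### S3. Proof of Corollary 1

The penalty is constant on the open set where all pairwise distances exceed $\tau\lambda$. On that set, the strict local minimizers of $Q$ are exactly the tuples of strict local minima of the $l_i$. By Theorem 2(i), it suffices to show that any two subjects have $o_P(\log^2n)$ pairs of roots within distance $\tau\lambda$.

Each subject has $o_P(\log n)$ roots outside the blocks of Step 1 and their reflections. These roots account for $o_P(\log^2n)$ pairs. The block lengths tend to infinity, so every other close pair lies in the same block or in adjacent blocks. By (S.5) and the Cauchy–Schwarz inequality, there are $O_P(\log n)$ such pairs. ∎

### S4. Proofs of Theorems 3 and 4

**A configuration that forces a root.** Let $e_1,\dots,e_p$ be the standard basis. Put $\xi_{2\ell-1}=e_\ell/2$, $\xi_{2\ell}=-e_\ell/4$, and
$$\Psi(\gamma)=\sum_{r=1}^{2p}\xi_r\sigma(\xi_r^T\gamma),\qquad\gamma\in\mathcal B=[1,10]^p.$$
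The $\ell$th component of $\Psi$ is $\sigma(\gamma_\ell/2)/2-\sigma(\gamma_\ell/4)/4$. It exceeds $0.1$ at $\gamma_\ell=1$ and is below $-0.02$ at $\gamma_\ell=10$.

For the model with an intercept, put
$$\Psi^+(\gamma_0,\gamma)=\sum_{r=1}^{2p}\sum_{s=\pm1}se^{-s\gamma_0/2}\binom1{s\xi_r}\sigma(\gamma_0+s\xi_r^T\gamma).$$
At $\gamma_0=0$ this equals $(0,2\Psi(\gamma))$. Its intercept component is strictly decreasing in $\gamma_0$, because
$$se^{-s\gamma_0/2}\sigma(\gamma_0+s\eta)=\frac{s}{e^{s\gamma_0+\eta/2}+e^{-\eta/2}}.$$
For a small $\delta_0\in(0,1)$, each component of $\Psi^+$ therefore has strictly opposite signs on the corresponding two faces of $\mathcal B^+=[-\delta_0,\delta_0]\times\mathcal B$.

The Poincaré–Miranda theorem states that a continuous map on a box with this sign property has a zero (Kulpa (1997)). Hence there is an $\epsilon_0>0$ such that every continuous map uniformly within $\epsilon_0$ of $\Psi$ or $2\Psi$ on $\mathcal B$, or of $\Psi^+$ on $\mathcal B^+$, has a zero.

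**Many disjoint boxes.** For large $t$, let $\mathcal U$ be a maximal $(30\sqrt p/t)$-separated subset of the unit sphere, so that $|\mathcal U|\asymp t^{p-1}$. For $u\in\mathcal U$, choose an orthogonal matrix $O_u$ with first column $u$, and set $S_u=O_u\operatorname{diag}(t,1,\dots,1)$.

Every point of $S_u\mathcal B$ has direction within $10\sqrt p/t$ of $u$. The boxes $S_u\mathcal B$ are therefore disjoint. For $|x|\le1$ and $(\gamma_0,\gamma)\in\mathcal B^+$,
$$x^TS_u\gamma=t\gamma_1u^Tx+O(1),\qquad (1+|S_u^Tx|)\,\sigma(\gamma_0+x^TS_u\gamma)\le Ce^{-t|u^Tx|/3}.\tag{S.7}$$

**Lemma S2.** *For each $M$, consider $M$ i.i.d. items and a finite nonempty index set $\mathcal U$. For $u\in\mathcal U$, let $w_u\ge0$ be a function of one item, and let $D_{u,1},\dots,D_{u,J}$ be disjoint subsets of $\{w_u>0\}$, with $J$ fixed. Let $\Lambda=\#\{u:w_u>0\}$ for one item. Suppose that, uniformly in $u$ and $r$,*
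$$P(D_{u,r})\asymp M^{-1},\qquad Ew_u^{1/2}=O(M^{-1}),\qquad E\Lambda^2=o(|\mathcal U|^2/M).$$
*Fix $\delta>0$. Call $u$ good if each $D_{u,r}$ contains exactly one item and the weights $w_u$ of the other items sum to at most $\delta$. Then, with probability tending to one, at least $c|\mathcal U|$ indices are good.*

*Proof.* For fixed $\epsilon>0$, the set $\{w_u>\epsilon\}\cup\bigcup_rD_{u,r}$ has probability $O(1/M)$. So, with probability bounded away from zero, each $D_{u,r}$ contains exactly one item and no other item lies in this set. Given this event, the remaining weights have expected sum at most $2M\epsilon^{1/2}Ew_u^{1/2}$ for large $M$. This is below $\delta/2$ for small $\epsilon$. By Markov's inequality, $P(u\text{ is good})\ge c$.

Replacing one item can change the status of $u$ only if $w_u>0$ for the old or the new item. The Efron–Stein inequality (Boucheron, Lugosi and Massart (2013), Theorem 3.1) thus bounds the variance of the number of good indices by $2ME\Lambda^2=o(|\mathcal U|^2)$. Chebyshev's inequality completes the proof. ∎

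**Proof of Theorem 3.** The items are the visits, and $M=t=n$. For a small fixed $\delta$, take
$$w_u=e^{-t|u^Tx|/3}1\{t|u^Tx|\le\log^2t\},\qquad D_{u,r}=\{|S_u^Tx-\xi_r|<\delta\},\quad r\le2p.$$
The first two hypotheses of Lemma S2 follow from (C3). For the third, the directions with $w_u>0$ lie in a band around $x^\perp$, so
$$\Lambda\le C|\mathcal U|\min\Big\{1,\frac{\log^2t}{t|x|}\Big\}.$$
Since $E|x|^{-3/2}<\infty$ for $p\ge2$, we obtain $E\Lambda^2\le C|\mathcal U|^2(\log^2t/t)^{3/2}=o(|\mathcal U|^2/n)$. By (S.7), every good $u$ satisfies
$$\sup_{\mathcal B}|S_u^TA(S_u\gamma)-\Psi(\gamma)|\le C\delta+Cne^{-\log^2n/3},\tag{S.8}$$
with $C$ independent of $\delta$. Choose $\delta$ so that $C\delta<\epsilon_0/2$.

We next control $B$. The vectors $v_j=-s_jx_j$ have a density bounded above and away from zero on the ball. So the density of $u^Tv_j$ at $1-s$ is of order $s^{(p-1)/2}$ for $0<s\le1$. Call $u$ *clear* if the largest $u^Tv_j$ is at least $1/2$ and exceeds all the others by at least $\log^2n/n$.

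Put $\varepsilon_n=(\log n/n)^{2/(p+1)}$. The largest value exceeds $1-\varepsilon_n$ with probability at least $1-n^{-c}$. The probability that some value exceeds $1-\varepsilon_n$ and another lies within $\log^2n/n$ of it is at most
$$Cn^2\cdot\varepsilon_n^{(p+1)/2}\cdot\frac{\log^2n}{n}\,\varepsilon_n^{(p-1)/2}=C\varepsilon_n^{(p-1)/2}\log^3n\to0.$$
These bounds are uniform in $u$. By Markov's inequality, all but $o_P(|\mathcal U|)$ directions are clear.

For a clear $u$, (S.7) shows that one term dominates $B(\beta)=\sum_js_je^{v_j^T\beta/2}$ throughout $S_u\mathcal B$, and that $|B|\ge ce^{n/4}$ there. By (2.3),
$$-\frac{(1-\rho)S_u^Tg(S_u\gamma)}{c_nB(S_u\gamma)}=S_u^TA(S_u\gamma)+O(n^3e^{-n/4}).$$
If $u$ is also good, (S.8) puts this map within $\epsilon_0$ of $\Psi$. Thus $g$ has a root in each of at least $cn^{p-1}$ disjoint boxes. ∎

**Proof of Theorem 4.** The items are now the subjects, with $M=N$ and $t=N^{2/(p+3)}$. Fix $j_0\ne k_0$ with $r^{j_0k_0}\ne0$, and consider on $\mathcal B^+$ the map
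$$\Xi_u(\gamma_0,\gamma)=\frac{e^{-t\gamma_1/2}}{r^{j_0k_0}}\operatorname{diag}(1,S_u^T)\,g^*(\gamma_0,S_u\gamma).$$
For one subject, put $\chi_{jk}=t(|u^Tx_j|+1-|u^Tx_k|)$. By (S.7), its $(j,k)$ term in $\Xi_u$ has norm at most $Ce^{-\chi_{jk}/3}$. All terms with $\chi_{jk}>\log^2t$ together contribute at most $CNe^{-\log^2t/3}=o(1)$. They include the diagonal terms, since $\chi_{jj}=t$. Define
$$w_u=\sum_{j\ne k}e^{-\chi_{jk}/3}1\{\chi_{jk}\le\log^2t\}.$$

A slab of width $1/t$ through the origin has volume of order $t^{-1}$ in the ball. A cap of height $1/t$ has volume of order $t^{-(p+1)/2}$. The product of these orders is $1/N$. Therefore (C4) gives
$$Ew_u^{1/2}\le\sum_{j\ne k}Ee^{-\chi_{jk}/6}\le\frac CN,\qquad P(w_u>0)\le\frac{C(\log t)^{p+3}}N.$$
If $w_u>0$, then $u$ is within $Ct^{-1/2}\log t$ of one of the $2n$ points $\pm x_k/|x_k|$. Thus $\Lambda\le C|\mathcal U|(t^{-1/2}\log t)^{p-1}$. Multiplying this bound by the resulting bound on $E\Lambda$ gives $E\Lambda^2=o(|\mathcal U|^2/N)$, because $p\ge2$.

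For $r\le2p$ and $s=\pm1$, let $D_{u,r,s}$ be the set of subjects satisfying
$$|S_u^Tx_{j_0}-s\xi_r|<\delta,\qquad s_{k_0}=s,\qquad t(1+su^Tx_{k_0})<\delta,$$
and $1/4\le u^Tx_j\le1/2$ for all $j\notin\{j_0,k_0\}$. For small $\delta$ and large $t$, these sets are disjoint and lie in $\{w_u>0\}$. Only one response is constrained, so (C4) gives $P(D_{u,r,s})\asymp1/N$ under any within-subject dependence. Lemma S2 now supplies at least $ct^{p-1}$ good directions.

For a subject in $D_{u,r,s}$, every pair other than $(j_0,k_0)$ has $\chi_{jk}\ge t/4$. The component of $x_{k_0}$ orthogonal to $u$ has norm at most $(2\delta/t)^{1/2}$. Hence, uniformly on $\mathcal B^+$,
$$e^{-t\gamma_1/2}e^{-s\eta_{k_0}/2}=e^{-s\gamma_0/2}\{1+O(\delta)+o(1)\}.$$
The $(j_0,k_0)$ term of this subject is therefore within $C\delta+o(1)$ of the $(r,s)$ term of $\Psi^+$.

It follows that $\sup_{\mathcal B^+}|\Xi_u-\Psi^+|\le C\delta+o(1)$ for every good $u$, with $C$ independent of $\delta$. For small $\delta$, each good direction gives a root of $g^*$ with $\beta\in S_u\mathcal B$. These roots are distinct, and $t^{p-1}=N^{2(p-1)/(p+3)}$.

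Without an intercept, set $\gamma_0=0$ and delete the first component. The same estimates then compare $\Xi_u$ with $2\Psi$ on $\mathcal B$. ∎
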